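\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\texttt{FLUTE}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Dil}{Dil}
\DeclareMathOperator{\diag}{diag}

\title{A Short Analysis of Federated Representation Learning\\ in the Under-Parameterized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated representation learning (FRL) trains one representation for all clients and a separate head for each. Liu, Shen and Yang (ICML 2024) introduced the algorithm \alg{} for the under-parameterized regime, where the representation is too narrow to fit every client, and bounded its sample complexity and convergence rate for linear models. We give a short proof of both bounds. It follows two matrices: the slope of the subspace spanned by the iterate, and the inverse Gram matrix of its signal part. In these coordinates the cubic update is a perturbed linear contraction, so one lemma covers both the escape from the origin and the convergence to the optimum. The data enter through a single concentration event that does not involve the iterates. The proof also allows a larger step size and makes the constant in the sample complexity independent of the initialization.
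\end{abstract}

\section{Introduction}

In linear FRL, $M$ clients approximate their regression vectors $\Phi=[\phi_1,\dots,\phi_M]$ by a product $BW$ of rank $k$. If $\Phi$ has rank above $k$, the best possible product is its truncated singular value decomposition (SVD). The main theorem of Liu, Shen and Yang~\cite[Theorems 5.1 and 5.5]{LSY} says that \alg{} approaches this product at a linear rate from a random start, given enough samples.

Their proof consists of three propositions and fifteen lemmas, and imports its central singular value estimates from~\cite{CCES,JCD}. It shows in turn that the iterate enters a region defined by three singular value inequalities, that each inequality persists, that a signal-to-noise ratio improves, and that the signal converges. Each stage has its own condition on the sample size. Our contributions are the following.

\begin{itemize}[leftmargin=10pt]
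\item \textbf{One contraction lemma.} We replace these stages by two one-step inequalities (Lemma~\ref{lem:step}), each read off from an exact matrix identity. For a small initialization they hold from the first round onward.
\item \textbf{One concentration event.} We compare \alg{} with gradient descent on an \emph{empirical} target matrix. The remaining sampling error is cubic in the iterate and is bounded at all points at once. It therefore cannot overwhelm a small initialization, and no union bound over rounds is needed.
\item \textbf{Theoretical guarantees.} We recover both theorems, with weaker conditions on the step size and the sample size. For a sufficiently small initialization, which is the case treated by the proof in~\cite{LSY}, we import only textbook concentration and eigenspace perturbation bounds. A separate qualitative argument extends the theorems to initializations of constant norm.
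\end{itemize}

\section{Related Work}

\textbf{Representation learning.} Shared linear representations that fit all tasks exactly are studied in~\cite{TJJ} and, in the federated setting, in~\cite{CHMS}. Ding, Du and Fang~\cite{DDF} analyze a two-phase gradient method in that regime. Like us, they use a near-isometry bound for each client's design. We know of no proof of the under-parameterized guarantees for \alg{} other than the one in~\cite{LSY}.

\textbf{Low-rank matrix factorization.} The analysis in~\cite{LSY} adapts that of Chen, Chen, Elmasri and Sun~\cite{CCES}. From these two papers we keep the symmetric lifting (see also~\cite{Tu}), the split into signal and residual blocks, and the computation in Lemma~\ref{lem:ball}. St\"oger and Soltanolkotabi~\cite{SS} observed that gradient descent from a small start acts as a power method for the empirical matrix. Jin et al.~\cite{Jin} analyze small initialization in under-parameterized symmetric matrix sensing. Appendix~\ref{app:general} combines a strict saddle computation of the kind in~\cite{GJZ,Zhu} with saddle avoidance~\cite{Lee,PP}, as~\cite{CCES} does without noise.

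\textbf{Subspace iteration and Riccati equations.} Our coordinates have classical sources. The norm of the slope is the tangent of the largest principal angle, the usual potential for the noisy power method~\cite{HP}. In continuous time and without noise, flows of this type reduce to matrix Riccati equations, which are solved by an inversion~\cite{YHM,BM,MBB}. Discrete Riccati equations are used for quadratic networks in~\cite{BEVW}. What we add is a direct computation showing that this linearization survives the step size and the sampling error of \alg.

\section{Problem Formulation}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $[X;X']$ for vertical stacking, and $x_+=\max\{x,0\}$. Let $\bar d=\max\{d,M\}$.

\textbf{Linear model.} Client $i\in[M]$ holds $N$ samples $y_{ij}=\phi_i^\top x_{ij}+\xi_{ij}$ with $x_{ij}\in\Rb^d$. All inputs and noises are independent and centered, and $x_{ij}$ has covariance $I$. They are sub-Gaussian: $\|u^\top x_{ij}\|_{\psi_2}\le K$ for unit vectors $u$, and $\|\xi_{ij}\|_{\psi_2}\le K\sigma$. A constant is \emph{absolute} if it depends only on $K$, and $C$ denotes such constants.

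\textbf{Target.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\Phi$, continued by zeros, and assume $\Delta:=2(\lambda_k-\lambda_{k+1})>0$. Let $B^*W^*$ be the rank-$k$ truncated SVD of $\Phi$. For $B^t\in\Rb^{d\times k}$ and $W^t=[w_1^t,\dots,w_M^t]\in\Rb^{k\times M}$, put
\[
\err_t=\frac1M\sum_{i\in[M]}\|B^tw_i^t-B^*w_i^*\|.
\]

\section{The \alg{} Algorithm}

The entries of $B^0$ and $W^0$ are independent $\mathcal N(0,\alpha^2)$ variables, independent of the data. The same samples are used in every round. With the parameters of the main theorem of~\cite{LSY}, namely $\gamma_1=\frac14$, $\gamma_2=\frac18$ and $\eta_l=\eta_r=\eta$, one round maps $(B,W)$ to
\begin{equation}\label{eq:flute}
\begin{aligned}
B^+&=B-\eta GW^\top-\tfrac\eta2B(B^\top B-WW^\top),\\
W^+&=W-\eta B^\top G+\tfrac\eta2(B^\top B-WW^\top)W,
\end{aligned}
\end{equation}
where column $i$ of $G$ is $\frac1N\sum_jx_{ij}(x_{ij}^\top Bw_i-y_{ij})$. This is the recursion analyzed in~\cite[Appendix A.1]{LSY}. It corresponds to a factor $\frac12$ in the local squared losses, which their main text omits.

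\section{Theoretical Guarantees}

Fix $\delta\in(0,1)$ and set
\[
b=\sqrt{d+M}+\sqrt k+\sqrt{2\log\tfrac4\delta},\quad
\nu=\sqrt k\lambda_1+\sigma,\quad
\rho=1-\frac{\eta\Delta}{16},\quad
\epsilon_0=\frac{\lambda_1^2\sqrt k}{\sqrt M\eta\Delta^2}.
\]
Throughout we assume
\begin{equation}\label{eq:standing}
0<\eta\le\frac{\Delta}{114\lambda_1^2},\qquad 0<\alpha<\frac{2\sqrt{\lambda_1}}{b}.
\end{equation}

\subsection{Main Results}

\begin{theorem}[Sample complexity]\label{thm:sample}
There are an absolute constant $c$ and a constant $c'$, independent of $N$ and $\epsilon$, such that the following holds. If $0<\epsilon\le\epsilon_0$ and
\[
N\ge c\,\frac{\lambda_1^4k(\bar d+\log\frac1\delta)\nu^2}{M\eta^2\Delta^6\epsilon^2},
\]
then with probability at least $1-\delta$,
\[
\err_t\le\epsilon\quad\text{for all}\quad
t\ge\frac{\log\big(\epsilon\sqrt M\eta\Delta^2/(c'\lambda_1^2\sqrt k)\big)}{\log(1-\eta\Delta/16)}.
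\]
For $\epsilon>\epsilon_0$ the same holds with $c(\epsilon/\epsilon_0)^2$ in place of $c$.
\end{theorem}

\begin{theorem}[Convergence rate]\label{thm:rate}
There are an absolute constant $c_1$ and a constant $c_2$, independent of $N$ and $T$, such that the following holds. If $T\ge0$, $\kappa_T=\rho^T$ and $N\ge c_1(\bar d+\log\frac1\delta)\nu^2/(\kappa_T^2\Delta^2)$, then with probability at least $1-\delta$,
\[
\err_t\le\frac{c_2\lambda_1^2\sqrt k}{\sqrt M\eta\Delta^2}\Big(1-\frac{\eta\Delta}{16}\Big)^t\quad\text{for all }0\le t\le T.
\]
\end{theorem}

Both theorems follow from the next bound, with $c'=c_2=2C_1\rho^{-\tau}$.

\begin{proposition}[Error bound]\label{prop:main}
There are absolute constants $C_0,C_1$ and a finite $\tau=\tau(\Phi,k,\eta,\alpha,\delta)$ such that the following holds. If
\[
\beta:=C_0\,\nu\sqrt{(\bar d+\log(1/\delta))/N}\le\Delta/200,
\]
then with probability at least $1-\delta$, for all $t\ge0$,
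\begin{equation}\label{eq:main}
\err_t\le C_1\sqrt{\frac kM}\,\frac{\lambda_1^2}{\lambda_k}\left[\Big(1-\frac{\eta\Delta}4\Big)^{(t-\tau)_+}+\frac\beta\Delta\right].
\end{equation}
If $\alpha\le\alpha_0:=\frac{\sqrt{\lambda_1}}b(8k^{3/2}b/\delta)^{-9\lambda_1/\Delta}$, one can take $\tau=\frac4{\eta\lambda_k}\log\frac{\sqrt{\lambda_1}}\alpha$.
\end{proposition}

\begin{remark}[Hypotheses]
Since $\Delta\le2\lambda_1$, condition~\eqref{eq:standing} admits the step sizes $\eta\le\Delta^2/(228\lambda_1^3)$ of~\cite{LSY}. Their sample bounds have the larger factor $(k\lambda_1^2+\sum_i\lambda_i^2)^{1/2}+\sqrt k\sigma$ in place of $\nu$, and extra terms $\log\log\frac1\epsilon$ and $\log T$. Their statement chooses $c$ after $\epsilon$, which permits the last sentence of Theorem~\ref{thm:sample}. That case matters little, because the zero model already has error below $\epsilon_0$.
\end{remark}

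\begin{remark}[Constants]
The constants $c'$ and $c_2$ must depend on $\alpha$, since leaving the origin takes arbitrarily long as $\alpha\to0$. The proof in~\cite[Appendix A.2.4]{LSY} has the factor $400\rho^{-T_{\mathcal R}}$, where $T_{\mathcal R}$ depends on the random start. As $\alpha\to0$, it has the same order $\log(1/\alpha)/(\eta\lambda_k)$ as our $\tau$. The sample condition in their Proposition A.2 also depends on the start, whereas our $c$ and $c_1$ do not.
\end{remark}

\begin{remark}[Initialization]
The hypothesis in~\cite{LSY} reads $\alpha\lesssim1/(10d)$. Its hidden constant must depend on the problem, because $\alpha$ scales as $\sqrt{\lambda_1}$. Their proof (Lemma A.4) takes $\alpha$ sufficiently small, below a negative power of $d$ with exponent of order $\lambda_k/\Delta$. Our Appendix~\ref{app:main} is a complete proof for sufficiently small $\alpha$, with an exponent of order $\lambda_1/\Delta$ in the threshold $\alpha_0$.

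Appendix~\ref{app:general} covers every other $\alpha$ in~\eqref{eq:standing}, including $1/(10d)$ whenever $b<20d\sqrt{\lambda_1}$. The upper limit on $\alpha$ only ensures $\|(B^0)^\top B^0+W^0(W^0)^\top\|<4\lambda_1$, and their Claim A.3 requires this with $2\lambda_1$. For $\alpha>\alpha_0$ our $\tau$ is not explicit. A logarithmic bound for large initializations is left open in~\cite{CCES} even without noise.
\end{remark}

\subsection{Proof Sketch}

\textbf{Challenges of the analysis.} The iterate first moves away from the origin and later contracts toward the optimum. In the original coordinates these two behaviors need different arguments. The iterate also depends on the samples, so one cannot hold it fixed in a concentration inequality, as is done in~\cite[Lemmas A.13 and A.14]{LSY}.

\textbf{Main steps of the proof.} For $\Theta=[B;W^\top]/\sqrt2$, the update is $\Theta^+=\Theta+\eta(A-\Theta\Theta^\top+F)\Theta$. Here $A$ is a fixed symmetric matrix built from the data, and $\|F\|$ is at most a small multiple of $\|\Theta\|^2$. In an eigenbasis write $A=\diag(A_1,A_2)$ and $\Theta=[U;J]$, where $A_1$ holds the top $k$ eigenvalues. Put
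\[
L=JU^{-1},\qquad V=(UU^\top)^{-1}-A_1^{-1}.
\]
The optimum is $L=0$, $V=0$. The motivation is that the flow $\dot\Theta=(A-\Theta\Theta^\top)\Theta$ gives
\[
\dot L=A_2L-LA_1,\qquad \dot V=-VA_1-A_1V+2L^\top L.
\]
So $L$ decays because of the spectral gap, and $V$ then decays because $A_1\succ0$. A start near the origin is simply a large initial value of $V$. We prove discrete, perturbed versions of these two equations and iterate them.

\section{Conclusion}

The guarantees for linear \alg{} follow from two contraction inequalities and one concentration event. We leave open an explicit bound on the waiting time $\tau$ for initializations of constant norm.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16(2):531--547, 2005.
\bibitem{BEVW} G. Ben Arous, M. A. Erdogdu, N. M. Vural and D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688, 2025.
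\bibitem{BM} A. Bodin and N. Macris. Gradient flow on extensive-rank positive semi-definite matrix denoising. arXiv:2303.09474, 2023.
\bibitem{CCES} H. Chen, X. Chen, M. Elmasri and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206. First version (2023) titled \emph{Fast global convergence of gradient descent for low-rank matrix approximation}.
\bibitem{CHMS} L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. \emph{ICML}, 2021.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7(1):1--46, 1970.
\bibitem{DDF} S. Ding, F. Du and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
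\bibitem{GJZ} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. \emph{ICML}, 2017.
\bibitem{HP} M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem{JCD} L. Jiang, Y. Chen and L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. \emph{SIAM J. Math. Data Sci.}, 2023.
\bibitem{Jin} J. Jin, Z. Li, K. Lyu, S. S. Du and J. D. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. \emph{ICML}, 2023.
\bibitem{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{LSY} R. Liu, C. Shen and J. Yang. Federated representation learning in the under-parameterized regime. \emph{ICML}, 2024. arXiv:2406.04596.
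\bibitem{MBB} S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
\bibitem{PP} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. \emph{ITCS}, 2017. arXiv:1605.00405.
\bibitem{SS} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021. arXiv:2106.15013.
\bibitem{TJJ} N. Tripuraneni, C. Jin and M. I. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{YHM} W.-Y. Yan, U. Helmke and J. B. Moore. Global analysis of Oja's flow for neural networks. \emph{IEEE Trans. Neural Networks}, 1994.
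\bibitem{Zhu} Z. Zhu, Q. Li, G. Tang and M. B. Wakin. The global optimization geometry of low-rank matrix optimization. \emph{IEEE Trans. Inform. Theory}, 2021.
\end{thebibliography}

\appendix

\section{Analysis of Linear \alg}\label{app:main}

\subsection{Preliminaries}

\textbf{Scaling.} Divide $\Phi$, $y_{ij}$ and $\sigma$ by $\lambda_1$, divide $B$, $W$ and $\alpha$ by $\sqrt{\lambda_1}$, and multiply $\eta$ by $\lambda_1$. This preserves~\eqref{eq:flute} and Proposition~\ref{prop:main}, so we may assume $\lambda_1=1$. Put $g=\lambda_k-\lambda_{k+1}=\Delta/2$ and $q=1-\eta g/2$. Then
\[
g\le\lambda_k\le1,\qquad \eta\le g/57,\qquad \beta\le g/100.
\]

\textbf{The data.} Let $\Sigma_i=\frac1N\sum_jx_{ij}x_{ij}^\top$, and let $\hat\Phi$ have columns $\frac1N\sum_jy_{ij}x_{ij}$. By Lemma~\ref{lem:data}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event}
\|\hat\Phi-\Phi\|\le\beta,\qquad \max_i\|\Sigma_i-I\|\le\frac{\beta}{2\sqrt k}.
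\end{equation}
We fix data satisfying~\eqref{eq:event} and use nothing else about them.

\textbf{The symmetric recursion.} Let $\Ec$ be the linear map on $\Rb^{d\times M}$ that multiplies column $i$ by $\Sigma_i-I$, so that $G=BW-\hat\Phi+\Ec(BW)$. With $\Dil(X)=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, define
\[
\Theta=[B;W^\top]/\sqrt2,\qquad P=\Theta\Theta^\top,\qquad A=\Dil(\hat\Phi),\qquad F=-\Dil(\Ec(BW)).
\]
Since $\Theta^\top\Theta=\frac12(B^\top B+WW^\top)$, the update~\eqref{eq:flute} becomes
\begin{equation}\label{eq:rec}
\Theta^+=\Theta+\eta R\Theta,\qquad R=A-P+F,\qquad\text{with}\quad \|F\|\le\beta\|\Theta\|^2.
\end{equation}
The bound on $F$ holds for every $\Theta$, because $\|F\|\le\frac\beta{2\sqrt k}\|BW\|_F\le\frac\beta2\|BW\|\le\beta\|\Theta\|^2$.

\textbf{Coordinates.} The eigenvalues of $A^*=\Dil(\Phi)$ are the $\pm\lambda_i$ and zeros. By Weyl's inequality, in an orthonormal eigenbasis of $A$ we have $A=\diag(A_1,A_2)$, where $A_1$ is $k\times k$ and
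\[
A_1\succeq(\lambda_k-\beta)I,\qquad A_2\preceq(\lambda_{k+1}+\beta)I,\qquad\|A\|\le1.01.
\]
In this basis let $\Pi=\diag(I_k,0)$ and $\Theta=[U;J]$ with $U\in\Rb^{k\times k}$. When $U$ is invertible, put
\[
L=JU^{-1},\qquad S=(UU^\top)^{-1},\qquad V=S-A_1^{-1}.
\]
A subscript $t$ denotes the value in round $t$.

We use one elementary inequality. If $H,H'$ are symmetric with norms at most $1/(2\eta)$, then
\begin{equation}\label{eq:syl}
\|X+\eta(HX+XH')\|\le\big(1+\eta\lambda_{\max}(H)+\eta\lambda_{\max}(H')\big)\|X\|.
\end{equation}
Indeed, the matrix on the left is $(\frac12I+\eta H)X+X(\frac12I+\eta H')$, and both brackets are positive semidefinite.

\subsection{Proof of the Main Results}

\subsubsection{Step 1: Staying in a Ball}

\begin{lemma}\label{lem:ball}
The ball $\|\Theta\|^2\le2$ and its interior are invariant under~\eqref{eq:rec}. On this ball, $\|\Theta^+\|\le(1+2\eta)\|\Theta\|$.
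\end{lemma}

\begin{proof}
Let $s=\|\Theta\|$. The function $x-\eta x^3$ increases on $[0,\sqrt2]$, so $\|\Theta-\eta P\Theta\|=s-\eta s^3$. Since $\|A+F\|\le2$, we get $\|\Theta^+\|\le s+\eta s(2-s^2)$. The right side is strictly increasing on $[0,\sqrt2]$ and equals $\sqrt2$ at $s=\sqrt2$.
\end{proof}

\subsubsection{Step 2: Contraction in One Round}

\begin{lemma}\label{lem:step}
If $U$ is invertible and $\|\Theta\|^2(1+\|L\|)\le4$, then $U^+$ is invertible and
\begin{align}
\|L^+\|&\le q\|L\|+5\eta\beta,\label{eq:L}\\
\|V^+\|&\le(1-\eta\lambda_k)\|V\|+3\eta\|L\|^2+10\eta\beta/g.\label{eq:V}
\end{align}
\end{lemma}

\begin{proof}
Let $Y=[I;L]$, so that $\Theta=YU$. The hypothesis gives $\|PY\|\le4$ and $\|FY\|\le4\beta$. We have $U^+=(I+\eta Z)U$, where
\begin{equation}\label{eq:Z}
Z=[I,0]RY=A_1-UU^\top(I+L^\top L)+[I,0]FY.
\end{equation}
Here $\eta\|Z\|\le(1.01+4+0.04)\eta\le g/11$. Hence $Q=(I+\eta Z)^{-1}$ exists, $(U^+)^{-1}=U^{-1}Q$, and
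\[
\|Q-I\|\le g/10,\qquad\|Q\|\le1.1.
\]

\emph{The slope.} The matrix $[-L,I]$ annihilates $\Theta$, and therefore also $P$. Thus $J^+-LU^+=[-L,I]\Theta^+=\eta[-L,I](A+F)YU$. Multiplying by $(U^+)^{-1}$ gives
\[
L^+=L+\eta(A_2L-LA_1)Q+\eta[-L,I]FYQ.
\]
Replace the first $Q$ by $I$ and apply~\eqref{eq:syl}. Adding the cost of this replacement and the last term, we obtain
\[
\|L^+\|\le\big(1-\eta(g-2\beta)\big)\|L\|+0.202\,\eta g\|L\|+4.4\,\eta\beta(1+\|L\|).
\]
This implies~\eqref{eq:L}, since $\beta\le g/100$.

\emph{The inverse Gram matrix.} We have $S^+=Q^\top SQ=S+S(Q-I)+(Q-I)^\top SQ$ and $Q-I=-\eta ZQ$. Hence
\[
V^+=V-\eta\big((SZ)Q+Q^\top(SZ)^\top Q\big).
\]
Multiplying~\eqref{eq:Z} by $S$ cancels the factor $UU^\top$:
\[
SZ=VA_1+\Gamma,\qquad \Gamma=S[I,0]FY-L^\top L,\qquad \|\Gamma\|\le\|L\|^2+4\beta\big(\|V\|+1.02/g\big).
\]
In the terms $VA_1Q$ and $Q^\top A_1VQ$, replace $Q$ by $I$. This changes their sum by at most $1.01(0.1+0.21)g\|V\|$. By~\eqref{eq:syl},
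\[
\|V^+\|\le\big(1-2\eta(\lambda_k-\beta)\big)\|V\|+0.32\,\eta g\|V\|+2.31\,\eta\|\Gamma\|.
\]
The total coefficient of $\|V\|$ is at most $1-2\eta\lambda_k+0.44\,\eta g\le1-\eta\lambda_k$, and~\eqref{eq:V} follows.
\end{proof}

\subsubsection{Step 3: Convergence of $\Theta_t\Theta_t^\top$}

\begin{lemma}\label{lem:conv}
Suppose $U_0$ is invertible, $\|L_0\|\le\ell$ and $\|S_0\|\le m$, where $\ell,m\ge1$. Suppose also that
\[
\text{(a) }\ \|\Theta_0\|^2\le(2\ell)^{-9/g},\qquad\text{or}\qquad\text{(b) }\ \ell=1\text{ and }\|\Theta_0\|^2\le2.
\]
Then, for any $\tau\ge\frac{\log m}{\eta\lambda_k}+\frac{4\log\ell}{\eta g}$ and all $t\ge0$,
\begin{equation}\label{eq:conv}
\|P_t-\Pi A\|\le\frac C{\lambda_k}\Big(q^{(t-\tau)_+}+\frac\beta g\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ball}, $\|\Theta_t\|^2\le2$ for all $t$. We show by induction that $U_t$ is invertible and
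\begin{equation}\label{eq:Lt}
\|L_t\|\le q^t\ell+(1-q^t)\,10\beta/g.
\end{equation}
By~\eqref{eq:L}, it suffices to deduce the hypothesis of Lemma~\ref{lem:step} from~\eqref{eq:Lt}. Note that $10\beta/g\le0.1$. In case (b), or if $t\ge\frac2{\eta g}\log(2\ell)$, we have $\|L_t\|\le1$ and the hypothesis holds. Otherwise (a) and Lemma~\ref{lem:ball} give
\[
\|\Theta_t\|^2(1+\|L_t\|)\le e^{4\eta t}(2\ell)^{-9/g}\cdot2\ell\le(2\ell)^{1-1/g}\le1.
\]

Thus~\eqref{eq:V} also holds in every round. By~\eqref{eq:Lt}, $\|L_t\|^2\le2\ell^2q^t+2\beta/g$. With $p=1-\eta\lambda_k$, this gives $\|V_{t+1}\|\le p\|V_t\|+\eta(6\ell^2q^t+16\beta/g)$. Since $q-p\ge\eta\lambda_k/2$, summing the geometric series yields
\begin{equation}\label{eq:Vt}
\|V_t\|\le p^t\Big(m+\frac2{\lambda_k}\Big)+\frac{12\ell^2q^t+16\beta/g}{\lambda_k}.
\end{equation}
To return to $P$, use $A_1-UU^\top=UU^\top VA_1$ and $J=LU$:
\[
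\|P-\Pi A\|\le\|UU^\top-A_1\|+2\|\Theta\|\|J\|\le3\|V\|+4\|L\|.
\]
For $t\ge\tau$, both $mp^t$ and $\ell^2q^t$ are at most $q^{t-\tau}$, so~\eqref{eq:Lt} and~\eqref{eq:Vt} give~\eqref{eq:conv}. For $t<\tau$, use $\|P_t-\Pi A\|\le4$.
\end{proof}

\subsubsection{Putting the Steps Together}\label{sec:together}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $\alpha\le\alpha_0$]
\emph{The start.} The initialization is independent of the data. In the eigenbasis of $A$ we therefore have $\Theta_0=\alpha\Xi/\sqrt2$, with $\Xi$ standard Gaussian. By (F3) below, $\|\Xi\|\le b$ with probability at least $1-\delta/4$.

Let $\Xi_1$ be the top $k\times k$ block of $\Xi$. The length of row $i$ of $\Xi_1^{-1}$ is the reciprocal of the distance from column $i$ of $\Xi_1$ to the span of the other columns. That distance has the law of $|\mathcal N(0,1)|$, so it is below $\delta/(4k)$ with probability at most $\delta/(4k)$. Hence $\|\Xi_1^{-1}\|\le4k^{3/2}/\delta$ with probability at least $1-\delta/4$.

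On these two events we may take $\ell=4k^{3/2}b/\delta$ and $m=\ell^2/\alpha^2$ in Lemma~\ref{lem:conv}. The condition $\alpha\le\alpha_0$ says that $\alpha^2b^2\le(2\ell)^{-9/g}$. It gives (a), and also $\log\ell\le\frac{2g}9\log\frac1\alpha$, so $\tau=\frac4{\eta\lambda_k}\log\frac1\alpha$ is admissible. Counting the failure of~\eqref{eq:event}, the bound~\eqref{eq:conv} holds with probability at least $1-\delta$.

\emph{From~\eqref{eq:conv} to~\eqref{eq:main}.} Let $\Pi^*$ project onto the top $k$ eigenvectors of $A^*$. By (F1), $\|\Pi A-\Pi^*A^*\|\le\beta+\beta/(g-\beta)\le3\beta/g$. In the original coordinates, the upper right block of $P_t-\Pi^*A^*$ is $\frac12(B^tW^t-B^*W^*)$, which has rank at most $2k$. By the Cauchy--Schwarz inequality,
\[
\err_t\le\frac{\|B^tW^t-B^*W^*\|_F}{\sqrt M}\le2\sqrt{\frac{2k}M}\Big(\|P_t-\Pi A\|+\frac{3\beta}g\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sample} and~\ref{thm:rate} from Proposition~\ref{prop:main}]
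Return to the original scale. Since $\eta\Delta\le\frac12$, we have $1/\lambda_k\le2/\Delta\le1/(\eta\Delta^2)$. So~\eqref{eq:main} implies
\[
\err_t\le C_1\epsilon_0\big(\rho^{t-\tau}+\beta/\Delta\big).
\]
Take $c'=c_2=2C_1\rho^{-\tau}$. For Theorem~\ref{thm:rate}, $c_1=(200C_0)^2$ gives $\beta/\Delta\le\rho^T/200$, and $\rho^T\le\rho^{t-\tau}$ for $t\le T$. For Theorem~\ref{thm:sample}, $c=C_0^2\max\{200,2C_1\}^2$ gives
\[
\beta/\Delta\le\min\{1,\epsilon/\epsilon_0\}/\max\{200,2C_1\},
\]
and the condition on $t$ says that $\rho^t\le\epsilon/(c'\epsilon_0)$. Each of the two terms then contributes at most $\epsilon/2$.
\end{proof}

\subsubsection{Auxiliary Results}

We use the following standard facts.
\begin{itemize}[leftmargin=28pt]
\item[(F1)] (Weyl; Davis and Kahan~\cite{DK}.) Let $X,X'$ be symmetric with $\|X-X'\|\le e$. Their ordered eigenvalues differ by at most $e$. If the $k$th and $(k+1)$st eigenvalues of $X$ differ by at least $g>2e$, then the projectors onto the top $k$ eigenvectors of $X$ and $X'$ differ by at most $e/(g-e)$ in norm.
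\item[(F2)] (\cite[Sections 2.7, 2.8, 4.2, 4.4]{Ver}.) The centered product of two random variables has $\psi_1$-norm at most $C$ times the product of their $\psi_2$-norms. If $\zeta_l$ are independent and centered with $\|\zeta_l\|_{\psi_1}\le1$, then
\[
\Pr\Big(\Big|\sum_la_l\zeta_l\Big|>s\Big)\le2\exp\big(-\min\{s^2/\|a\|_2^2,\ s/\|a\|_\infty\}/C\big).
\]
The unit sphere of $\Rb^n$ has a $\frac14$-net of size at most $9^n$, and $\|X\|\le2\max|u^\top Xv|$ over such nets.
\item[(F3)] (\cite[Theorem II.13]{DS}.) An $n\times k$ standard Gaussian matrix has norm above $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$.
\end{itemize}

\begin{lemma}\label{lem:data}
For a large enough absolute $C_0$, the bounds~\eqref{eq:event} hold with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $s=\beta/(4\nu)\le1$. For unit vectors $u,v$,
\[
u^\top(\hat\Phi-\Phi)v=\sum_{i,j}\frac{v_i}N\big(y_{ij}u^\top x_{ij}-u^\top\phi_i\big).
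\]
The brackets are independent and centered. Their $\psi_1$-norms are at most $C(1+\sigma)$, because $\|\phi_i\|\le1$. The weights have squared sum $1/N$ and size at most $1/N$. By (F2), the sum exceeds $(1+\sigma)s$ in absolute value with probability at most $2e^{-Ns^2/C}$. In the same way, $|u^\top(\Sigma_i-I)v|>s$ has probability at most $2e^{-Ns^2/C}$.

A union bound over the nets shows that~\eqref{eq:event} fails with probability at most $2(M+1)81^{\bar d}e^{-Ns^2/C}$. Since $Ns^2=C_0^2(\bar d+\log\frac1\delta)/16$, this is at most $\delta/2$ for large $C_0$.
\end{proof}

\section{General Initialization}\label{app:general}

This appendix is needed only for $\alpha>\alpha_0$. We keep $\lambda_1=1$ and use two general theorems on gradient descent.
\begin{itemize}[leftmargin=28pt]
\item[(G1)] (\cite{AMA}.) Let $f$ be real analytic, let $a>0$, and let $(x_t)$ be bounded. Suppose that $f(x_t)-f(x_{t+1})\ge a\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$ for all $t$, and that $x_{t+1}=x_t$ whenever $f(x_{t+1})=f(x_t)$. Then $(x_t)$ converges.
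\item[(G2)] (\cite[Theorem 3]{PP}.) Let $f$ be $C^2$ on an open convex set that is invariant under $x\mapsto x-\eta\nabla f(x)$, with $\eta\sup\|\nabla^2f\|<1$ on that set. Then the starting points in the set whose iterates converge to a strict saddle have Lebesgue measure zero. A strict saddle is a critical point at which the Hessian has a negative eigenvalue.
\end{itemize}

\begin{lemma}\label{lem:enter}
Suppose~\eqref{eq:event} holds with $\beta=g/100$. For almost every $\Theta_0$ with $\|\Theta_0\|^2<2$, some iterate satisfies $\Theta_s^\top(2\Pi-I)\Theta_s\succ0$.
\end{lemma}

\begin{proof}
Let $P_{12}=BW/2$ be the upper right block of $P$ in the original coordinates. The polynomial $f(\Theta)=\frac14\|P-A\|_F^2+\langle P_{12},\Ec(P_{12})\rangle$ has gradient $-R\Theta$, so~\eqref{eq:rec} is gradient descent on $f$. With $\dot P=D\Theta^\top+\Theta D^\top$,
\[
\nabla^2f[D,D]=\tfrac12\|\dot P\|_F^2+2\langle\dot P_{12},\Ec(\dot P_{12})\rangle-\langle D,RD\rangle.
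\]
The middle term is at most $\frac\beta2\|\dot P\|_F^2$ in absolute value. Hence $\|\nabla^2f\|\le8$ on the invariant ball, and each step lowers $f$ by at least $\frac\eta2\|\nabla f\|_F^2$. By (G1), the iterates converge to a critical point $\Theta$.

At this point $RP=PR=0$. So $P$ and $R$ have a common orthonormal eigenbasis, and each basis vector is annihilated by one of them. In particular $\|P\|\le\|P+R\|<2$. The matrix $P+R=A+F$ is within $3\beta$ of $A^*$. Its eigenvalue is therefore at least $\lambda_k-3\beta$ on $k$ basis vectors, which we call leading, and at most $\lambda_{k+1}+3\beta$ on the others.

Suppose $Pv=0$ for a leading vector $v$. Then $P$ has at most $k-1$ eigenvalues above $\lambda_{k+1}+3\beta$, so some unit $z\in\Rb^k$ has $\|\Theta z\|^2\le\lambda_{k+1}+3\beta$. For $D=vz^\top$ we have $\|\dot P\|_F^2=2\|\Theta z\|^2$, and
\[
\nabla^2f[D,D]\le(1+\beta)(\lambda_{k+1}+3\beta)-(\lambda_k-3\beta)\le7\beta-g<0.
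\]
By (G2), this happens only for a null set of starting points.

Otherwise $\Theta$ has rank $k$, and the leading vectors span its range. Let $\Pi'$ project onto that range. Applying (F1) twice gives $\|\Pi-\Pi'\|\le\frac1{99}+\frac3{97}<\frac12$. Thus $\Theta^\top(2\Pi-I)\Theta=\Theta^\top\big(I+2(\Pi-\Pi')\big)\Theta\succ0$, and the same holds for all late iterates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for the remaining $\alpha$]
Let $\mathcal K$ be the compact set of tuples $\omega=(\hat\Phi,\Sigma_1,\dots,\Sigma_M)$, with each $\Sigma_i$ symmetric, that satisfy~\eqref{eq:event} with $\beta=g/100$. For an integer $m\ge1$, let $\pi_m(\omega)$ be the probability over $\Theta_0$ that
\begin{equation}\label{eq:enter}
\|\Theta_0\|^2<2\qquad\text{and}\qquad\Theta_s^\top(2\Pi-I)\Theta_s\succ I/m\ \text{ for some }s\le m.
\end{equation}
The projector $\Pi$ is continuous in $\omega$ by (F1), so~\eqref{eq:enter} is an open condition on $(\omega,\Theta_0)$. By Fatou's lemma, $\pi_m$ is lower semicontinuous. By Lemma~\ref{lem:enter}, $\pi_m(\omega)$ increases to $\Pr(\|\Theta_0\|^2<2)$, which is at least $1-\delta/4$ by~\eqref{eq:standing} and (F3). The increasing open sets $\{\pi_m>1-\delta/2\}$ thus cover $\mathcal K$, so one of them equals $\mathcal K$. Its index $m$ depends only on $(\Phi,k,\eta,\alpha,\delta)$.

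Hence~\eqref{eq:event} and~\eqref{eq:enter} hold together with probability at least $1-\delta$. The second says that $U_s^\top U_s\succ J_s^\top J_s+I/m$, so $\|L_s\|\le1$ and $\|S_s\|\le m$. Lemma~\ref{lem:conv}(b), started in round $s$, gives~\eqref{eq:conv} for $t\ge s$ with $\tau=m+\frac{\log m}{\eta\lambda_k}$. For $t<s$, use $\|P_t-\Pi A\|\le4$. The bound~\eqref{eq:main} follows as in Appendix~\ref{sec:together}.
\end{proof}

\end{document}
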